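# How many pooled tests are needed to fit a single-index model with many normal covariates?

Claude

*Autonomous unpublished manuscript*

## Summary

We study single-index regression from group testing data when each specimen enters at most one pool, but the pools may be formed in any way after all covariates have been seen. The covariate is standard normal in dimension $d$, the number of individuals is at most polynomial in $d$, and the prevalence is of order $\delta$. The unknown link is smooth, is bounded away from zero and infinity, and has known Hermite rank $\ell$. Up to logarithmic factors, we determine the minimax risks for the index and for the probability curve over all one-stage designs. When specimens are plentiful, finding the index takes $\min(d/\delta,\,d^{2+\lfloor\ell/2\rfloor})$ tests, whatever the computing power available. Sorting by covariates therefore improves on random pooling only if $\delta<d^{-1-\lfloor\ell/2\rfloor}$. It never reduces the nonparametric term in the one-stage risk for the curve. If pools may depend on earlier results, the number of tests becomes $\min(d/\delta,\,d^{1+\max(1,\ell/2)})$, except that for $\ell\ge3$ and $d^{-(\ell+1)/2}<\delta<d^{-1}$ our bounds differ by a factor of up to $d^{1/2}$.

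*Some key words:* Experimental design; Fisher information; Group testing; Hermite rank; Homogeneous pooling; Minimax risk; Single-index model.

## 1. Introduction

In group testing (Dorfman, 1943), specimens are mixed, and one assay shows whether the mixture contains a positive specimen. When covariates are recorded, a central aim is to estimate the probability $p(x)$ that an individual with covariate $x$ is positive. Delaigle & Meister (2011) did this nonparametrically for random pools. Delaigle, Hall & Wishart (2014) used a single-index model to accommodate several covariates, and obtained a root-$N$ consistent estimator of the index; see also Wang et al. (2014).

That work leaves two questions open. The first is how to form the pools. For a rare condition, pools of similar individuals are much more informative than random ones (Vansteelandt et al., 2000; Bilder & Tebbs, 2009; Delaigle & Hall, 2012). With many covariates no two individuals are similar, and the one direction along which they should be sorted is unknown. The second question is how many tests it takes to locate that direction. The theory of Delaigle, Hall & Wishart (2014) has fixed dimension and confines the search to a shrinking neighbourhood of the true index, and their simulations show that the starting value matters.

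We treat both questions for normal covariates in growing dimension $d$, optimising over all assignments of polynomially many individuals to disjoint pools. The answer depends on the Hermite rank $\ell$ of the link, also called its information exponent (Ben Arous et al., 2021). Monotone links have rank one, and even links have rank at least two. For ungrouped data the rank is a computational matter: of order $d$ observations suffice for every $\ell$, while broad classes of efficient algorithms need $d^{\ell/2}$ (Damian et al., 2024). We show that for disjoint pools and a sufficiently rare condition, the rank limits every estimator. We also show that one-stage designs cannot estimate the link at a better rate than the same number of individual tests, whereas sequential designs can.

The closest mathematical work concerns other observation schemes. Dudeja & Hsu (2024) derived communication lower bounds of order $d^{\lceil(\ell+1)/2\rceil}$ for tensor principal components and non-Gaussian component analysis. Rajaraman et al. (2024) identified a costly initial search phase in nonlinear ridge bandits. Those bounds do not apply here, because the analyst sees every covariate exactly and selects among exponentially many subsets of the sample. Our lower bounds rest on two results: a bound on the Fisher information of all possible pools simultaneously, in Lemma 2, and a maximal inequality for the posterior density in a sequential experiment, in Lemma 4.

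## 2. Model and notation

### 2·1. Data and designs

We observe independent $\mathrm N(0,I_d)$ covariates $X_1,\dots,X_N$. Given these, the unobserved statuses $Y_i$ are independent, and $\mathrm{pr}(Y_i=1\mid X_1,\dots,X_N)=p(X_i)$, where

$$p(x)=1-\exp\{-\delta\,g(\beta^{\mathrm T}x)\}.\tag{1}$$

The unit vector $\beta$ and the link $g$ are unknown. The known number $\delta$ fixes the order of the prevalence.

A design selects disjoint, possibly empty, sets $S_1,\dots,S_J\subset\{1,\dots,N\}$ and observes $Z_j=\max_{i\in S_j}Y_i$, with $Z_j=0$ for an empty pool. Pool sizes are unrestricted, individuals may be left out, and randomisation is allowed. We distinguish three classes of designs.

* Class 0, *random pooling*: the pools depend on neither the covariates nor the results.
* Class 1, *one-stage designs*: the pools may depend on all $N$ covariates.
* Class 2, *sequential designs*: $S_j$ may also depend on $Z_1,\dots,Z_{j-1}$.

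Estimators may use all covariates, pools and results. We put

$$K=\min(J,N\delta),\qquad L=\log d.$$

### 2·2. Hermite polynomials

Let $h_k$ be the orthonormal Hermite polynomials and $\phi$ the standard normal density, and put $c_k=\int g\,h_k\phi$. The Hermite rank of $g$ is the least $\ell\ge1$ with $c_\ell\ne0$.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors and tensors. For a tensor $A$ of order $k$, let $H[A]$ be the associated Hermite polynomial on $\mathbb R^d$. It is linear in $A$, depends only on the symmetrisation of $A$, and satisfies $H[b^{\otimes k}](x)=h_k(b^{\mathrm T}x)$ for unit vectors $b$. Polynomials of different orders are orthogonal, and for $X\sim\mathrm N(0,I_d)$,

$$E\{H[A](X)^2\}\le|A|^2,\qquad E\{H[A](X)f(b^{\mathrm T}X)\}=\langle A,b^{\otimes k}\rangle\int f\,h_k\phi.\tag{2}$$

## 3. Methodology

### 3·1. Random pools

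Take $J$ disjoint batches of $n=\min(\lfloor N/J\rfloor,\lfloor1/\delta\rfloor)$ individuals, and put $\lambda=n\delta$. Then $\lambda\le1$ and $J\lambda\ge K/2$.

The simplest design tests each batch whole. For $A$ of order $\ell$, define

$$W_j[A]=\lambda^{-1}Z_j\sum_{i\in S_j}H[A](X_i).$$

Let $\mathcal A$ consist of the tensors $\pm b^{\otimes\ell}$, where $b$ ranges over an $N^{-1}$-net of the unit sphere with at most $(3N)^d$ points. Divide the tests into $\lceil dL^2\rceil$ equal blocks, discarding any remainder. For distinct $A,A'\in\mathcal A$, let $D(A',A)$ be the median of the block means of $W_j[(A'-A)/|A'-A|]$. Our estimator is defined by taking $\hat A=\pm\hat\beta^{\otimes\ell}$ to minimise $\max_{A'}D(A',A)$ over $\mathcal A$. This is a median-of-means tournament in the manner of Lugosi & Mendelson (2019), and it is not computationally efficient.

### 3·2. Pools that measure a linear function of $\beta^{\otimes\ell}$

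Fix a tensor $A$ of order $\ell$ with $|A|\le1$, and let $\psi$ be $L^{-\ell}H[A]$ truncated to $[-1,1]$. Draw $\epsilon$ uniformly from $[-1,1]$. Admit each member of an unused batch to a pool independently, with probability

$$\{1+\epsilon\,\psi(X_i)\}/2,$$

and test the pool. Give the result $Z$ the weight

$$w(\epsilon)=\sum_{0\le k\le L}(2k+1)P_k'(0)P_k(\epsilon),$$

where $P_k$ is the Legendre polynomial of degree $k$. This weight removes the nonlinearity of the pooled response.

Repeat the operation on $\lceil1/\lambda\rceil$ batches. Let $V$ be $L^\ell$ times the sum of the values $w(\epsilon)Z$, or zero if more than $L$ of these tests are positive. We call this *querying* $A$. The budget permits $\lfloor K/4\rfloor$ queries, and Lemma 5 shows that $E(V)$ is essentially a fixed multiple of $\langle A,\beta^{\otimes\ell}\rangle$.

Let $e_1,\dots,e_d$ be the coordinate vectors. For $A$ of order $\ell-1$, a *vector query* with $r$ repetitions returns the vector whose $a$th entry is the average of $r$ queries of $e_a\otimes A$. For $A$ of order $\ell-2$, a *matrix query* is defined in the same way from the tensors $e_a\otimes e_{a'}\otimes A$.

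### 3·3. One-stage estimator

Put $\Omega=d^{-1/2}I_d$, so that $|\Omega|=1$ and $\langle\Omega,\beta^{\otimes2}\rangle=d^{-1/2}$.

For odd $\ell$, let $\hat\beta$ be the normalised result of a vector query of $\Omega^{\otimes(\ell-1)/2}$, with $r=\lfloor K/(4d)\rfloor$. For even $\ell$, let $\hat\beta$ be the leading left singular vector from a matrix query of $\Omega^{\otimes(\ell-2)/2}$, with $r=\lfloor K/(4d^2)\rfloor$.

Contraction with the identity is the partial trace device of Hopkins et al. (2016) and Damian et al. (2024). For $\ell=3$ it sorts individuals by $x_a(|x|^2-d-2)$, so that the pools depend on the length of the covariate vector as well as on one coordinate.

### 3·4. Sequential estimator

For $\ell\ge2$ we use noisy power iteration, as in Anandkumar et al. (2017) and Huang et al. (2021). Each vector query has $r=\lfloor K/(dL^4)\rfloor$ repetitions. One run has three steps.

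1. For even $\ell$, draw $u$ uniformly from the sphere. For odd $\ell$, let $u$ be the normalised result of a vector query of $\Omega^{\otimes(\ell-1)/2}$.
2. Repeat $\lceil\log_2d\rceil$ times: replace $u$ by the normalised result of a vector query of $u\otimes\Omega^{\otimes(\ell-2)/2}$ if $\ell$ is even, or of $u^{\otimes2}\otimes\Omega^{\otimes(\ell-3)/2}$ if $\ell$ is odd.
3. Output the result of a vector query of $u^{\otimes(\ell-1)}$.

Make $\lceil L^2\rceil$ runs, and normalise the longest output to obtain $\hat\beta$. For large $d$ this stays within the budget. Both this estimator and that of Section 3·3 take polynomial time.

### 3·5. Estimating the curve

Spend half of the batches on an index estimator $u$. Put $n'=1$ for a one-stage design and $n'=n$ for a sequential design, and take $N'=n'\lfloor J/2\rfloor$ unused individuals.

Cover $[-L,L]$ by bins of width $\Delta=(N'\delta)^{-1/5}$, and allocate these individuals to bins according to $u^{\mathrm T}X_i$. Within each bin, take them in order of their labels and form as many pools of size $n'$ as possible. When $n'=1$ we simply test all $N'$ individuals, so the design does not depend on $u$.

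In bin $a$, choose $\hat f_a\in[0,C_0\delta]$, with $C_0$ as in Section 4·1, so that $1-(1-\hat f_a)^{n'}$ is closest to the proportion of positive pools. Put $\hat f_a=0$ if the bin has no pool. Let $\hat f$ interpolate these values linearly between bin centres and vanish elsewhere, and define $\hat p(x)=\hat f(u^{\mathrm T}x)$.

## 4. Asymptotic properties

### 4·1. One-stage designs

We fix $\ell\ge1$, $C_0\ge2$ and $a_0\ge1$, and impose two conditions.

(H1) The link belongs to the class $\mathcal G$ of twice differentiable functions of Hermite rank $\ell$ for which $C_0^{-1}\le g\le C_0$, $|g'|\le C_0$, $|g''|\le C_0$ and $|c_\ell|\ge C_0^{-1}$. The constant $C_0$ is large enough that some $g_0$ meets these requirements with $C_0/2$ in place of $C_0$.

(H2) We have $1\le J\le N\le d^{a_0}$ and $0<\delta\le C_0^{-3}$, and $d$ exceeds a constant depending on $(\ell,C_0,a_0)$.

The letters $c$ and $C$ denote positive constants that depend only on $(\ell,C_0,a_0)$ and may change between appearances. We write $x\lesssim y$ if $x\le L^Cy$, and $x\approx y$ if $x\lesssim y\lesssim x$.

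For $k=0,1,2$, define the minimax risk

$$R_k=\inf\ \sup_{\beta,\ g\in\mathcal G}E\{1-(\hat\beta^{\mathrm T}\beta)^2\},$$

where the infimum is over all designs of class $k$ and all unit-vector estimators. A random guess has risk $1-1/d$. The effective sample sizes of the three classes turn out to be

$$M_0=J\delta,\qquad M_1=J\delta+K\,d^{-1-\lfloor\ell/2\rfloor},\qquad M_2=J\delta+K\,d^{-1}.$$

All proofs are in the Appendices.

**Theorem 1.** *Under model (1) and Conditions (H1) and (H2), for $k=0$ and $k=1$,*

$$\frac{1-3/d}{1+L^CM_k/d}\ \le\ R_k\ \le\ L^C\frac d{M_k}.$$

*In particular, $R_k\approx\min(1,d/M_k)$. The lower bound holds for each $g\in\mathcal G$, even if $g$ is known.*

Suppose that $N\ge J/\delta$. The best use of the covariates then multiplies the effective sample size of random pooling by $1+(\delta d^{1+\lfloor\ell/2\rfloor})^{-1}$. For a monotone link this is $1+(\delta d)^{-1}$, so the gain of order $1/\delta$ available with one covariate has gone when there are about $1/\delta$ covariates.

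### 4·2. Sequential designs

**Theorem 2.** *Under model (1) and Conditions (H1) and (H2), the following hold.*

*(i) We have $R_2\ge(1-3/d)/(1+L^CM_2/d)$.*

*(ii) There is a constant $C_1$ such that $R_2\lesssim d/M_2$ whenever*

$$\ell\le2,\qquad\text{or}\qquad J\delta\ge L^{C_1}d,\qquad\text{or}\qquad K\ge L^{C_1}d^{1+\ell/2}.\tag{3}$$

*(iii) We have*

$$R_2\ge1-Cd^{-1/2}-L^C\Big(\frac{J\delta}{d^{1/2}}+\frac K{d^{1+\ell/2}}\Big).$$

*Parts (i) and (iii) hold for each $g\in\mathcal G$, even if $g$ is known.*

Once the index has been roughly located, the rank no longer affects the sequential rate. Part (iii) shows that it does determine the cost of the initial search when the condition is rare.

**Corollary 1.** *Assume in addition that $N\ge d^{\ell+2}/\delta$, and let $J_k^*$ be the least $J$ for which $R_k\le1/2$. Then*

$$J_0^*\approx d/\delta,\qquad J_1^*\approx\min\big(d/\delta,\ d^{2+\lfloor\ell/2\rfloor}\big).$$

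*If $\ell\le2$, or $\delta\ge d^{-1}$, or $\delta\le d^{-(\ell+1)/2}$, then also*

$$J_2^*\approx\min\big(d/\delta,\ d^{1+\max(1,\ell/2)}\big).$$

The corollary follows by solving the bounds in Theorems 1 and 2 for $J$, since $K=J$ whenever $J\le d^{\ell+2}$. Table 1 gives the orders for a very rare condition.

Table 1. *Number of tests needed to find the index, up to logarithmic factors, under the conditions of Corollary 1 with $\delta\le d^{-1-\lfloor\ell/2\rfloor}$.*

| Design | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell=4$ |
|---|---|---|---|---|
| Random pooling | $d/\delta$ | $d/\delta$ | $d/\delta$ | $d/\delta$ |
| Best one-stage | $d^2$ | $d^3$ | $d^3$ | $d^4$ |
| Best sequential | $d^2$ | $d^2$ | $d^{5/2}$ | $d^3$ |

We have not determined $J_2^*$ when $\ell\ge3$ and $d^{-(\ell+1)/2}<\delta<d^{-1}$. In that range Theorem 2 gives

$$\min(d^{1/2}/\delta,\ d^{1+\ell/2})\ \lesssim\ J_2^*\ \lesssim\ \min(d/\delta,\ d^{1+\ell/2}).$$

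### 4·3. The probability curve

Define $R_k^{\mathrm c}$ in the same way as $R_k$, but with the loss $\delta^{-2}\int(\hat p-p)^2\,d\gamma$, where $\gamma$ is the $\mathrm N(0,I_d)$ distribution.

**Theorem 3.** *Under model (1) and Conditions (H1) and (H2),*

$$R_1^{\mathrm c}\approx\min\{1,\ (J\delta)^{-4/5}+d/M_1\},\qquad R_2^{\mathrm c}\gtrsim\min\{1,\ K^{-4/5}+d/M_2\}.$$

*The second bound is attained, up to a logarithmic factor, when (3) holds.*

The term $(J\delta)^{-4/5}$ is the univariate rate for $J$ individual tests, and no one-stage design reduces it. The term $K^{-4/5}$ corresponds to the rate of Delaigle & Hall (2012) for homogeneous pools with one covariate. In high dimension, their gain for the link is thus available only if pools are formed after some results are known.

## 5. Imperfect tests

Suppose that, independently between tests, a negative pool reads positive with probability $p_1$ and a positive pool reads negative with probability $p_2$, where $1-p_1-p_2\ge C_0^{-1}$. All our lower bounds remain valid, because a randomised design with perfect tests can add these errors itself.

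If $N\ge J/\delta$, the upper bounds in Theorems 1 and 2 also remain valid, without knowledge of $p_1$ or $p_2$. Indeed, $w(\epsilon)$ and $H[A](X)$ have mean zero, so the errors multiply the means of $V$ and $W_j[A]$ by $1-p_1-p_2$. Since now $\lambda\ge1/2$, a query uses at most two tests and $E(W_j[A]^2)\le2|A|^2/\delta$. The arguments of Sections B·1 and B·2 then apply unchanged.

## A. Technical arguments for the lower bounds

### A·1. Preliminaries

Let $\sigma$ be the uniform distribution on the unit sphere, $\nabla$ the spherical gradient, and $\|\cdot\|_r$ the norm of $L^r(\sigma)$. Put $B=\lceil d^{1/2}\rceil$. We use the following standard facts.

(F1) For a polynomial $P$ of degree at most $k$ in normal variables, $\mathrm{pr}\{|P|>t(EP^2)^{1/2}\}\le C\exp(-ct^{2/k})$, with constants depending only on $k$ (Janson, 1997, Ch. 6).

(F2) We have $\int\exp(v^{\mathrm T}\beta)\,d\sigma\le\exp\{|v|^2/(2d)\}$. For unit $v$ and integer $k\ge1$, $\int(v^{\mathrm T}\beta)^{2k}d\sigma\le(2k/d)^k$.

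(F3) For Lipschitz $v$, $\int v^2\log(v^2/\|v\|_2^2)\,d\sigma\le2(d-1)^{-1}\int|\nabla v|^2d\sigma$ (Mueller & Weissler, 1982).

(F4) For $r\ge2$, nonzero $U\ge0$ and $U^*=(U/\|U\|_r)^{r-1}$,
$$\|U+V\|_r^2\le\|U\|_r^2+2\|U\|_r\int U^*V\,d\sigma+(r-1)\|V\|_r^2.$$
This is the usual smoothness inequality for $L^r$; see Pinelis (1994).

(F5) The operator norm of an $m\times d$ standard normal matrix exceeds $d^{1/2}+m^{1/2}+t$ with probability at most $\exp(-t^2/2)$; see Vershynin (2018, Ch. 7).

Since the pools are disjoint, the conditional probability that a new pool $S$ is negative, given the covariates and earlier results, is $\exp\{-\lambda_S(\beta)\}$, where $\lambda_S(\beta)=\delta\sum_{i\in S}g(\beta^{\mathrm T}X_i)$. Define the tangent vector fields

$$\Phi_x(\beta)=g'(\beta^{\mathrm T}x)(I_d-\beta\beta^{\mathrm T})x,\qquad F_S=\sum_{i\in S}\Phi_{X_i}.$$

The trace of the Fisher information of a nonempty pool is

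$$i_S(\beta)=\frac{\delta^2|F_S(\beta)|^2}{\exp\{\lambda_S(\beta)\}-1}\le\frac{\delta^2|F_S(\beta)|^2}{\exp(|S|\delta/C_0)-1}.\tag{A1}$$

Empty pools contribute nothing. For disjoint pools of sizes $n_j\ge1$ and any $x,y\ge0$,

$$\sum_j\frac{\delta^2(xn_j+yn_j^2)}{\exp(n_j\delta/C_0)-1}\le C\sum_j\{x\delta+y\min(n_j\delta,1)\}\le C(xJ\delta+yK).\tag{A2}$$

### A·2. The information in every possible pool

Write $q=\beta^{\mathrm T}\beta'$ for the inner product of two points on the sphere.

**Lemma 1.** *Let the measure $\nu$ have a $\sigma$-density whose $L^{B/(B-1)}$ norm is at most one. Then $\iint q^{2k}\,d\nu\,d\nu\le C(k)\,d^{-k}$ for each integer $k\ge0$.*

*Proof.* Let $t=\pm d/(2B)$, $G(\beta)=\int e^{tq}\,d\nu(\beta')$ and $\Sigma=\beta_1+\dots+\beta_B$. By (F2), followed by Hölder's inequality on the product space,

$$\|G\|_B^B\le\int e^{t^2|\Sigma|^2/(2d)}\,d\nu^{\otimes B}\le\Big\{\int e^{Bt^2|\Sigma|^2/(2d)}\,d\sigma^{\otimes B}\Big\}^{1/B}.$$

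For standard normal $X$ we have $e^{s|\Sigma|^2/2}=E\exp(s^{1/2}X^{\mathrm T}\Sigma)$. Applying (F2) again shows that the last integral is at most $(1-B^2t^2/d^2)^{-d/2}=(4/3)^{d/2}$. Hence

$$\iint e^{tq}\,d\nu\,d\nu\le\|G\|_B\le(4/3)^{d/(2B^2)}\le2.$$

This holds for both signs of $t$, and $|t|\ge d^{1/2}/4$, so the moment bounds follow. ∎

**Lemma 2.** *Let $(r,\eta)$ be either $(1,\,d^{-\lfloor\ell/2\rfloor})$ or $(B,\,d^{-(\ell-1)/2})$. Fix $g\in\mathcal G$. With probability at least $1-1/d$, every $S\subset\{1,\dots,N\}$ satisfies*

$$\big\|\,|F_S|^2\,\big\|_r\le Cd|S|+L^C\eta|S|^2.$$

The first term is the contribution of a random pool, and the second limits what selection can add. Adamczak et al. (2010) proved bounds of this form for sums of log-concave vectors. The fields $\Phi_{X_i}$ are not log-concave, and we use instead a greedy argument resembling the analysis of the perceptron (Novikoff, 1962).

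*Proof.* Write $\|F\|^2=\|\,|F|^2\,\|_r$. We first show that, for $\tau=L^C\eta^{1/2}$ and any fixed continuous tangent field $F$,

$$\mathrm{pr}\big\{\|F+\Phi_X\|^2>(\|F\|+\tau)^2+Cd\big\}\le(8Nd)^{-2}.\tag{A3}$$

*Step 1: reduction to a linear functional.* Outside an event of probability $e^{-cd}$, we have $\sup_\beta|\Phi_X(\beta)|^2\le Cd$. This proves (A3) if $F=0$. Otherwise put

$$U=|F|^2,\qquad V=2F^{\mathrm T}\Phi_X,\qquad d\nu=(U/\|U\|_r)^{r-1}d\sigma.$$

The measure $\nu$ equals $\sigma$ when $r=1$. In both cases it satisfies the hypothesis of Lemma 1, and $\int|F|^2d\nu=\|F\|^2$. Since $F$ is tangent, $\int V\,d\nu=2\xi$, where

$$\xi=\int g'(\beta^{\mathrm T}X)\,F(\beta)^{\mathrm T}X\,d\nu(\beta).$$

If $r=1$, expanding the square gives

$$\|F+\Phi_X\|^2\le\|F\|^2+2\xi+Cd.\tag{A4}$$

If $r=B$, the triangle inequality, (F4) and concavity of the square root give (A4) with the extra term $B\|V\|_B^2/(2\|F\|^2)$. Now $|V|\le2C_0|F^{\mathrm T}X|$, and $E\|F^{\mathrm T}X\|_B^B\le B^{B/2}\|F\|^B$. By Markov's inequality, the extra term is at most $CB^2\le Cd$ outside an event of probability $e^{-B}$. Thus (A4) holds in both cases, outside an event of probability $e^{-cd}+e^{-B}$.

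*Step 2: the size of $\xi$.* Expand $g'=\sum_{k\ge\ell-1}b_kh_k$, and note that

$$\sum_k(k+1)b_k^2=\int(g'^2+g''^2)\phi\le2C_0^2.$$

Differentiating the identity $H[\beta^{\otimes(k+1)}](x)=h_{k+1}(\beta^{\mathrm T}x)$ in the tangent direction $F(\beta)$ gives

$$h_k(\beta^{\mathrm T}x)\,F(\beta)^{\mathrm T}x=(k+1)^{1/2}H[\beta^{\otimes k}\otimes F(\beta)](x).$$

Therefore $\xi=\sum_{k\ge\ell-1}\xi_k$, where the $\xi_k$ are orthogonal polynomials of degree $k+1$. By (2),

$$E\xi_k^2\le(k+1)b_k^2\iint q^kF(\beta)^{\mathrm T}F(\beta')\,d\nu\,d\nu\le(k+1)b_k^2\,\kappa_k\|F\|^2,$$

where $\kappa_k$ is the operator norm of the kernel $q^k$ on $L^2(\nu)$.

The Hilbert–Schmidt norm $\bar\kappa_k=(\iint q^{2k}d\nu\,d\nu)^{1/2}$ bounds $\kappa_k$, is nonincreasing in $k$, and is $O(d^{-k/2})$ for fixed $k$ by Lemma 1. If $\nu=\sigma$ and $k$ is odd, the operator commutes with rotations and annihilates constants. Its nonzero eigenvalues then have multiplicity at least $d$, so $\kappa_k\le d^{-1/2}\bar\kappa_k$. It follows that $\sup_{k\ge\ell-1}\kappa_k\le C\eta$ for both choices of $(r,\eta)$.

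Split the series for $\xi$ at a constant $k_0$. By (F1),

$$\mathrm{pr}\Big(\Big|\sum_{k<k_0}\xi_k\Big|>CL^{k_0}\eta^{1/2}\|F\|\Big)\le Ce^{-cL^2}.$$

The rest of the series has second moment at most $Cd^{-k_0/2}\|F\|^2$. By Chebyshev's inequality, it exceeds $\eta^{1/2}\|F\|$ in absolute value with probability at most $Cd^{(\ell-k_0)/2}$. Since $N\le d^{a_0}$, taking $k_0>\ell+4a_0+4$ proves (A3).

*Step 3: all subsets.* Fix $S$ of size $m$. Start with $F=0$ and examine the members of $S$ in order. Accept $i$, and add $\Phi_{X_i}$ to $F$, if

$$\|F+\Phi_{X_i}\|^2\le(\|F\|+\tau)^2+Cd.$$

Otherwise reject $i$. By induction, $\|F\|\le(Cdt)^{1/2}+\tau t$ after $t$ acceptances.

Each $X_i$ is independent of the current $F$. By (A3), the probability of at least $m/2$ rejections is therefore at most $2^m(8Nd)^{-m}$. There are at most $N^m$ sets of size $m$, and $\sum_{m\ge1}(4d)^{-m}\le1/d$. Hence, with probability at least $1-1/d$, every nonempty set has fewer than half of its members rejected.

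On this event, apply the procedure to $S$, then to the set of its rejected members, and so on. The triangle inequality gives

$$\|F_S\|\le(Cdm)^{1/2}\sum_{k\ge0}2^{-k/2}+\tau m,$$

which proves the lemma. ∎

### A·3. Two information inequalities

In this section we fix $g$, the covariates and any randomisation, and draw $\beta$ from $\sigma$. Let $P_\beta$ be the law of the results, and put $Q=\int P_\beta\,d\sigma$. The posterior $\sigma$-density after $j$ tests, $\pi_j(\beta)$, is also the likelihood ratio of $P_\beta$ to $Q$ for those tests.

Under $P_\beta$, the score $G_j=\nabla\log\pi_j(\beta)$ is a martingale, and the conditional mean squared length of its $j$th increment is $i_{S_j}(\beta)$. For an estimator $\hat\beta$, put $m=\hat\beta^{\mathrm T}\beta$.

The next lemma is a spherical van Trees inequality (Gill & Levit, 1995). Barnes et al. (2020) used bounds on the trace of the Fisher information in a similar way.

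**Lemma 3.** *If $\mathcal I=E\sum_ji_{S_j}(\beta)$, then $E(1-m^2)\ge(1-2/d)/(1+4\mathcal I/d^2)$.*

*Proof.* As a function of $\beta$, $m^2-1/d$ is a spherical harmonic with Laplace eigenvalue $2d$, and $|\nabla m^2|^2=4m^2(1-m^2)$. Put $\mu=Em^2$. Integration by parts and the Cauchy–Schwarz inequality give

$$2d(\mu-1/d)=E\langle\nabla m^2,G_J\rangle\le2\{\mu(1-\mu)\mathcal I\}^{1/2}.$$

If $\mu\ge2/d$, this implies $d^2\mu\le4(1-\mu)\mathcal I$, which gives the claim. If $\mu<2/d$, the claim is immediate. ∎

Lemma 3 does not suffice for Theorem 2(iii), because later pools can be aimed at the region favoured by the posterior. The next lemma shows that the posterior cannot concentrate quickly enough for this to help. Logarithmic Sobolev inequalities are known to bound mutual information by Fisher information (Aras et al., 2019). Here we apply one to the running maximum of the posterior density.

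**Lemma 4.** *Suppose that $\sum_j\|i_{S_j}\|_B\le\mathcal I$ for every sequence of results. Then*

$$\mathrm{pr}\Big\{\max_{j\le J}\pi_j(\beta)\ge e^B\Big\}\le\frac1d+\frac{CL\,\mathcal I}{dB},\qquad Em^2\le\frac{CB}d+\frac{CL\,\mathcal I}{dB}.$$

*Proof.* For any probability density $\pi$ and any $f\ge0$, Hölder's inequality gives

$$\int f\,\pi\,1(\pi<e^t)\,d\sigma\le e^{t/B}\|f\|_B.\tag{A5}$$

Put $\Pi=\max_{0\le j\le J}\pi_j$, and fix $t\in[B,2B]$.

*Step 1: the stopped score.* Let $T=T(\beta)$ be the first $j$ with $\pi_j(\beta)\ge e^t$, or $J$ if there is none. Doob's inequality, a change of measure and (A5) give

$$\int E_\beta\max_{j\le T}|G_j|^2\,d\sigma\le4E_Q\sum_j\int i_{S_j}\,\pi_{j-1}1(\pi_{j-1}<e^t)\,d\sigma\le4e^2\mathcal I.\tag{A6}$$

Let $\Gamma(\beta)$ be the maximum of $|G_j|^2$ over those $j\le T$ for which $\pi_j(\beta)\ge e^{t-1}$, or zero if there are none. Fix $\beta$ and $x>0$, and stop at the first such $j$ with $|G_j|^2>x$. The likelihood ratio at that time is at least $e^{t-1}$, so

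$$Q(\Gamma>x)\le e^{1-t}P_\beta\Big(\max_{j\le T}|G_j|^2>x\Big).$$

Integrating over $x$ and $\beta$, and using (A6), we obtain

$$E_Q\int\Gamma\,d\sigma\le4e^{3-t}\mathcal I.\tag{A7}$$

*Step 2: a level set of $\Pi$.* For a fixed sequence of results, the function $v=\min\{1,(\log\Pi-t+1)_+\}$ is Lipschitz. Its gradient vanishes almost everywhere outside $\{e^{t-1}<\Pi<e^t\}$. On that set $T=J$, and $\nabla v$ almost everywhere equals $G_j$ for an index $j$ attaining the maximum. Thus $|\nabla v|^2\le\Gamma$ almost everywhere.

By Markov's inequality and (H2), $\sigma(v>0)\le(J+1)e^{1-t}\le e^{-B/2}$. By Jensen's inequality, the left side of (F3) is at least $\|v\|_2^2\log\{1/\sigma(v>0)\}$, which is at least $\sigma(\Pi\ge e^t)B/2$. Combining (F3) with (A7) gives

$$e^t\,E_Q\,\sigma(\Pi\ge e^t)\le\frac{16e^3\,\mathcal I}{B(d-1)}.\tag{A8}$$

*Step 3: the overshoot.* We have $\pi_j/\pi_{j-1}\le1/Q(Z_j\mid Z_1,\dots,Z_{j-1})$. The results are binary and have marginal law $Q$. Hence, outside an event of probability $1/d$, all these ratios are at most $Jd$.

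Let $\rho$ be the first $j$ with $\pi_j(\beta)\ge e^B$. Outside that event, $\rho\le J$ implies $\pi_\rho<Jd\,e^B$. A change of measure gives

$$\mathrm{pr}(\rho\le J,\ e^t\le\pi_\rho<e^{t+1})\le e^{t+1}E_Q\,\sigma(\Pi\ge e^t).$$

Summing (A8) over the integers $t$ from $B$ to $B+\lfloor\log(Jd)\rfloor\le2B$ proves the first assertion.

Finally, (A5) and (F2) give $E\{m^2\,1(\pi_J<e^B)\}\le2eB/d$, which proves the second. ∎

### A·4. Lower bounds in Theorems 1 and 2

For random pooling, $E\Phi_X(\beta)=0$, so $E|F_S(\beta)|^2\le Cd|S|$. By (A1) and (A2), the quantity $\mathcal I$ in Lemma 3 has mean at most $CdM_0$ over the covariates. Lemma 3 and Jensen's inequality give the bound for $k=0$.

For a one-stage design the pools are independent of $\beta$, so $\mathcal I=\sum_j\|i_{S_j}\|_1$. On the event of Lemma 2 with $r=1$, (A1) and (A2) give

$$\mathcal I\lesssim dJ\delta+Kd^{-\lfloor\ell/2\rfloor}=dM_1.$$

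Lemma 3 gives the bound for $k=1$, since $(1-1/d)(1-2/d)\ge1-3/d$.

For Theorem 2(i), apply (F5) with $t^2=4|S|\log(Nd)$ to the covariate matrix of each set $S$. A union bound shows that, with probability at least $1-1/d$, every $S$ satisfies

$$\sup_\beta|F_S(\beta)|^2\le C\{d|S|+|S|^2\log(Nd)\}.$$

Then (A1) and (A2) give $\mathcal I\lesssim dM_2$ for every sequential design, and Lemma 3 applies.

For Theorem 2(iii), use Lemma 2 with $r=B$. On its event, every family of at most $J$ disjoint pools satisfies

$$\sum_j\|i_{S_j}\|_B\lesssim dJ\delta+Kd^{-(\ell-1)/2}.$$

Since $dB\ge d^{3/2}$, Lemma 4 gives the result. ∎

### A·5. Lower bounds in Theorem 3

Put $\tilde c=E\{p(X)h_\ell(\beta^{\mathrm T}X)\}$. Since $|p(x)-\delta g(\beta^{\mathrm T}x)|\le C_0^2\delta^2/2$ and $\delta\le C_0^{-3}$,

$$\delta/(2C_0)\le|\tilde c|\le C_0\delta.\tag{A9}$$

Fix $g$, and let $p_\beta$ be the curve with index $\beta$. Projection onto the Hermite polynomials of order $\ell$ gives

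$$\int(p_\beta-p_{\beta'})^2d\gamma\ge2\tilde c^2(1-q^\ell)\ge\tilde c^2(1-q^2).$$

Replacing $\hat p$ by the nearest curve $p_{\hat\beta}$ at most doubles its distance from the truth. Therefore $R_k^{\mathrm c}\gtrsim\min(1,d/M_k)$, by Section A·4.

For the nonparametric terms we use Assouad's method (Tsybakov, 2009, Ch. 2). Take an integer $k_0>\max(\ell,4a_0)$. Let $\chi$ be a nonzero smooth function supported in $(0,1)$, with $\int t^k\chi(t)\,dt=0$ for $0\le k<k_0$. For an integer $D\ge1$ and $\omega\in\{0,1\}^D$, put

$$\chi_a(t)=\chi(Dt-a+1)/\phi(t),\qquad g_\omega=g_0+\epsilon_0D^{-2}\sum_{a=1}^D\omega_a\chi_a.$$

The $\chi_a$ are uniformly bounded, have disjoint supports, and have no Hermite components of order below $k_0$. Hence $g_\omega\in\mathcal G$ if the constant $\epsilon_0$ is small.

Draw $\omega$ and $\beta$ uniformly, and reveal $\beta$ after testing. On the slab $\{x:a-1<D\beta^{\mathrm T}x<a\}$, the curve depends on $\omega$ only through $\omega_a$. Its two versions there are at squared $L^2(\gamma)$ distance at least $c\,\delta^2\epsilon_0^2D^{-5}$.

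Let $\mathcal K_a$ be the Kullback–Leibler divergence between the laws of the results under $\omega$ and under $\omega$ with its $a$th entry changed, averaged over $\omega$, $\beta$, the covariates and the randomisation. Assouad's argument, with the inequalities of Pinsker and Jensen, bounds the Bayes risk below by

$$c\,\epsilon_0^2D^{-4}\Big\{1-\Big(\frac1{2D}\sum_a\mathcal K_a\Big)^{1/2}\Big\}.\tag{A10}$$

Two Bernoulli laws with failure probabilities $e^{-x}$ and $e^{-y}$ have divergence at most $(x-y)^2/(e^{\min(x,y)}-1)$. The chain rule therefore gives

$$\sum_a\mathcal K_a\le\epsilon_0^2D^{-4}\,E\sum_j\frac{\delta^2\,\Xi_j}{\exp(|S_j|\delta/C_0)-1},\qquad\Xi_j=\sum_a\Big\{\sum_{i\in S_j}\chi_a(\beta^{\mathrm T}X_i)\Big\}^2.\tag{A11}$$

For any design, $\Xi_j\le C|S_j|^2$. By (A2), the sum in (A11) is then at most $C\epsilon_0^2D^{-4}K$. Taking $D=\lceil K^{1/5}\rceil$ and $\epsilon_0$ small in (A10) gives $R_2^{\mathrm c}\ge c\min(1,K^{-4/5})$.

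For a one-stage design we may first average $\Xi_j$ over $\beta$. Put $\Psi(x,x')=\sum_a\int\chi_a(\beta^{\mathrm T}x)\chi_a(\beta^{\mathrm T}x')\,d\sigma$. Then

$$\int\Xi_j\,d\sigma\le C|S_j|+\sum_{i\ne i'\in S_j}|\Psi(X_i,X_{i'})|.$$

Since $E\{h_k(\beta^{\mathrm T}X)h_k(\beta'^{\mathrm T}X)\}=q^k$,

$$E\,\Psi(X_1,X_2)^2=\sum_{a,a'}\iint\big[E\{\chi_a(\beta^{\mathrm T}X)\chi_{a'}(\beta'^{\mathrm T}X)\}\big]^2d\sigma\,d\sigma\le\Big(\sum_a\int\chi_a^2\phi\Big)^2\iint q^{2k_0}d\sigma\,d\sigma\le Cd^{-k_0}.$$

The sum of $|\Psi(X_i,X_{i'})|$ over all distinct pairs in the whole sample thus has mean at most $CN^2d^{-k_0/2}\le C$. The coefficient of $\Xi_j$ inside the expectation in (A11) is at most $C_0\delta/|S_j|$, so $\sum_a\mathcal K_a\le C\epsilon_0^2D^{-4}J\delta$. Taking $D=\lceil(J\delta)^{1/5}\rceil$ gives $R_1^{\mathrm c}\ge c\min\{1,(J\delta)^{-4/5}\}$. ∎

## B. Technical arguments for the upper bounds

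Call a quantity *negligible* if it is $O(d^{-k})$ for every fixed $k$, uniformly under (H1) and (H2). All claimed risk bounds exceed a fixed negative power of $d$, and our estimators have bounded loss. Events of negligible probability may therefore be ignored. Put $\bar p=Ep(X)$, and note that $\bar p\le C_0\delta\le1/4$ and $(1-\bar p)^n\ge c$.

### B·1. Upper bounds in Theorem 1

Consider first the estimator of Section 3·1. We may assume $J\ge\lceil dL^2\rceil$, since otherwise the bound $L^Cd/(J\delta)$ is trivial. By independence within a batch and (2),

$$E\,W_j[A]=\theta_0\langle A,\beta^{\otimes\ell}\rangle,\qquad\theta_0=(1-\bar p)^{n-1}\tilde c/\delta,$$

and $|\theta_0|\ge c$ by (A9). Given the covariates, $Z_j=1$ has probability at most $C_0\lambda$, so $E(W_j[A]^2)\le C_0|A|^2/\delta$.

Put $A_0=\mathrm{sign}(\theta_0)\beta^{\otimes\ell}$ and $\varepsilon=CL\{d/(J\delta)\}^{1/2}$. Apply Chebyshev's inequality within blocks and Hoeffding's inequality across blocks. Outside an event of negligible probability $|\mathcal A|^2\exp(-dL^2/8)$, all distinct pairs satisfy

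$$\Big|D(A',A)-|\theta_0|\frac{\langle A'-A,A_0\rangle}{|A'-A|}\Big|\le\varepsilon.$$

Choose $A_*\in\mathcal A$ with $|A_*-A_0|\le\ell/N$. All these tensors have unit norm, so $\langle A'-A_*,A_*\rangle\le0$. The criterion at $A_*$ is thus at most $|\theta_0|\ell/N+\varepsilon$. If $\hat A\ne A_*$, the criterion at $\hat A$ is at least

$$D(A_*,\hat A)\ge|\theta_0|\big(|A_*-\hat A|/2-\ell/N\big)-\varepsilon.$$

Hence $|\hat A-A_0|\le5\ell/N+4\varepsilon/|\theta_0|$. Since $1-(\hat\beta^{\mathrm T}\beta)^2\le|\hat A-A_0|^2$, the loss is $\lesssim d/(J\delta)$ outside an event of negligible probability. This proves the case $k=0$.

**Lemma 5.** *A query of $A$ satisfies $|V|\le L^C$, and $E(V)-\theta\langle A,\beta^{\otimes\ell}\rangle$ is negligible, where $\theta$ does not depend on $A$ and $c\le|\theta|\le C$.*

*Proof.* Put $y=E\{\psi(X)p(X)\}$. By (2) and (F1), $y$ differs from $L^{-\ell}\tilde c\langle A,\beta^{\otimes\ell}\rangle$ by $\delta$ times a negligible quantity. The members of a batch are independent, so

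$$\mathrm{pr}(Z=1\mid\epsilon)=1-(1-\bar p/2-\epsilon y/2)^n.$$

This polynomial in $\epsilon$ has linear coefficient $(ny/2)(1-\bar p/2)^{n-1}$. For $k\ge1$, its $k$th coefficient is at most $(C_0\lambda)^k/k!$ in absolute value.

Orthogonality of the Legendre polynomials gives $E\{w(\epsilon)f(\epsilon)\}=f'(0)$ for every polynomial $f$ of degree at most $L$. Also $|w|\le CL^4$. The terms of degree above $L$ therefore contribute to $E\{w(\epsilon)Z\}$ only $\lambda$ times a negligible quantity.

At least $k$ of the $\lceil1/\lambda\rceil$ tests are positive with probability at most $(2C_0)^k/k!$. Setting $V=0$ when more than $L$ are positive thus changes its mean negligibly, and it ensures that $|V|\le L^C$. The lemma follows from (A9), with $\theta=\lceil1/\lambda\rceil(n\tilde c/2)(1-\bar p/2)^{n-1}$. ∎

Different queries use different batches. Given the past, a vector query of $A$ therefore returns

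$$\alpha\beta+\zeta,\qquad\alpha=\theta\langle A,\beta^{\otimes(\ell-1)}\rangle,$$

where $\zeta$ has independent entries with negligible means. By Hoeffding's inequality, outside an event of negligible probability,

$$|\beta^{\mathrm T}\zeta|\le s,\qquad|\zeta|\le s\,d^{1/2},\qquad s=L^Cr^{-1/2}.\tag{B1}$$

The normalised result then has loss at most $s^2d/\alpha^2$.

Similarly, a matrix query returns $\alpha\beta\beta^{\mathrm T}+\zeta$, with $\alpha=\theta\langle A,\beta^{\otimes(\ell-2)}\rangle$. The norm bound for matrices with independent sub-Gaussian entries (Vershynin, 2018, Theorem 4.4.5) shows that $\zeta$ has operator norm at most $sd^{1/2}$, outside an event of negligible probability. The best rank-one approximation to the result is then within $2sd^{1/2}$ of $\alpha\beta\beta^{\mathrm T}$ in operator norm. Its left singular vector consequently has loss at most $4s^2d/\alpha^2$.

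In Section 3·3 we may assume $r\ge1$, since otherwise the bound below is trivial. For odd $\ell$ we have $s^2\lesssim d/K$ and $\alpha^2=\theta^2d^{-(\ell-1)/2}$. For even $\ell$ we have $s^2\lesssim d^2/K$ and $\alpha^2=\theta^2d^{-(\ell-2)/2}$. In both cases the risk is $\lesssim d^{2+\lfloor\ell/2\rfloor}/K$. Choosing the better of this design and random pooling gives $R_1\lesssim d/M_1$. ∎

### B·2. Proof of Theorem 2(ii)

If $\ell=1$, or if $K/d\le J\delta$, then $M_2\le2M_1$ and Theorem 1 applies. Assume therefore that $\ell\ge2$ and $K/d>J\delta$. We must attain risk $\lesssim d^2/K$. If $\ell=2$ and neither of the other conditions in (3) holds, this is trivial.

Suppose that $K\ge L^{C_1}d^{1+\ell/2}$, and use the estimator of Section 3·4. For large $C_1$, all its queries satisfy (B1) with $s\le d^{-\ell/4}/L$ and $s^2\lesssim d/K$. We also have $|\theta|L\ge8$.

For a given query, put $x=|\alpha|/(sd^{1/2})$. If $x\ge2d^{-1/2}$, its normalised result $u'$ satisfies

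$$|\beta^{\mathrm T}u'|\ge\frac{|\alpha|-s}{|\alpha|+sd^{1/2}}\ge\frac14\min(1,x).\tag{B2}$$

Write $m=|\beta^{\mathrm T}u|$ for the current iterate.

For even $\ell$, a random start has $m\ge d^{-1/2}/4$ with probability at least $1/2$. Some run therefore starts in this way, outside an event of negligible probability. In Step 2 we have $|\alpha|=|\theta|\,m\,d^{1/2-\ell/4}$, so $x\ge8m$.

For odd $\ell$, Step 1 has $|\alpha|=|\theta|d^{1/4-\ell/4}$, so $x\ge8d^{-1/4}$, and (B2) gives $m\ge d^{-1/4}$. In Step 2 we have $|\alpha|=|\theta|\,m^2d^{3/4-\ell/4}$, so $x\ge8m^2d^{1/4}\ge8m$ as long as $m\ge d^{-1/4}$.

In both cases, (B2) shows that each iteration replaces $m$ by at least $\min(1/4,2m)$. Some run thus reaches Step 3 with $m\ge1/4$, and its output has $|\alpha|\ge4^{1-\ell}|\theta|$. Every output has $|\zeta|\le sd^{1/2}\le1/L$, so the longest output has $|\alpha|\ge c$. Its loss is at most $Cs^2d\lesssim d^2/K$.

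Suppose instead that $J\delta\ge L^{C_1}d$. By Section B·1, random pooling on half of the batches gives $u$ with $m\ge1/4$, outside an event of negligible probability. Since $K>dJ\delta\ge L^{C_1}d^2$, the remaining batches allow one application of Step 3, which has loss $\lesssim d^2/K$. ∎

### B·3. Upper bounds in Theorem 3

Use the estimator of Section 3·5. The quantity $N'\delta$ is of order $J\delta$ in the one-stage case and of order $K$ in the sequential case. We may assume that $J\ge2$ and $\Delta L\le1$, since otherwise the claims are trivial.

Condition on $u$, and put $f(t)=E\{p(X)\mid u^{\mathrm T}X=t\}$. Then $|f'|+|f''|\le C\delta$. Since $p$ is a $C\delta$-Lipschitz function of $\beta^{\mathrm T}x$,

$$E\{p(X)-f(u^{\mathrm T}X)\}^2\le C\delta^2\{1-(u^{\mathrm T}\beta)^2\}.\tag{B3}$$

Let bin $a$ have normal probability $\gamma_a$, and let $f_a$ be the conditional mean of $f(u^{\mathrm T}X)$ in that bin. Given that the bin contains $N_a$ individuals, its $J_a=\lfloor N_a/n'\rfloor$ results are independent, with success probability $1-(1-f_a)^{n'}\le C_0n'\delta$.

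The map $y\mapsto1-(1-y)^{n'}$ has derivative at least $cn'$ on $[0,C_0\delta]$. The conditional mean squared error of $\hat f_a$ is therefore at most $C\delta/(n'J_a)$ if $J_a\ge1$, and at most $C\delta^2$ if $J_a=0$. Both bounds are at most $C\delta/(1+N_a)$, because $n'\delta\le1$. As $N_a$ is binomial,

$$E(\hat f_a-f_a)^2\le C\delta/(N'\gamma_a).$$

The logarithm of $\phi$ varies by at most $C\Delta L$ over two adjacent bins. Adjacent bins therefore have comparable probabilities, and $f_a$ differs from the value of $f$ at the bin centre by at most $C\delta L\Delta^2$. Linear interpolation adds an error of at most $C\delta\Delta^2$. There are at most $CL/\Delta$ bins, and the normal probability outside the range of their centres is negligible. Hence

$$\delta^{-2}E\int(\hat f-f)^2\phi\lesssim\Delta^4+(N'\delta\Delta)^{-1}=2(N'\delta)^{-4/5}.$$

Combining this with (B3) and Theorems 1 and 2(ii) completes the proof. ∎

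## References

Adamczak, R., Litvak, A. E., Pajor, A. & Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* **23**, 535–561.

Anandkumar, A., Deng, Y., Ge, R. & Mobahi, H. (2017). Homotopy analysis for tensor PCA. In *Proc. 30th Conf. Learning Theory*.

Aras, E., Lee, K.-Y., Pananjady, A. & Courtade, T. A. (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. In *Proc. IEEE Int. Symp. Information Theory*.

Barnes, L. P., Han, Y. & Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* **21**.

Ben Arous, G., Gheissari, R. & Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *J. Mach. Learn. Res.* **22**.

Bilder, C. R. & Tebbs, J. M. (2009). Bias, efficiency, and agreement for group-testing regression models. *J. Stat. Comput. Simul.* **79**, 67–80.

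Damian, A., Pillaud-Vivien, L., Lee, J. D. & Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Delaigle, A. & Hall, P. (2012). Nonparametric regression with homogeneous group testing data. *Ann. Statist.* **40**, 131–158.

Delaigle, A., Hall, P. & Wishart, J. R. (2014). New approaches to nonparametric and semiparametric regression for univariate and multivariate group testing data. *Biometrika* **101**, 567–585.

Delaigle, A. & Meister, A. (2011). Nonparametric regression analysis for group testing data. *J. Amer. Statist. Assoc.* **106**, 640–650.

Dorfman, R. (1943). The detection of defective members of large populations. *Ann. Math. Statist.* **14**, 436–440.

Dudeja, R. & Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

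Hopkins, S. B., Schramm, T., Shi, J. & Steurer, D. (2016). Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. In *Proc. 48th ACM Symp. Theory of Computing*.

Huang, B., Huang, K., Kakade, S. M., Lee, J. D., Lei, Q., Wang, R. & Yang, J. (2021). Optimal gradient-based algorithms for non-concave bandit optimization. In *Adv. Neural Inf. Process. Syst.* **34**.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lugosi, G. & Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* **47**, 783–794.

Mueller, C. E. & Weissler, F. B. (1982). Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.* **48**, 252–283.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Proc. Symp. Mathematical Theory of Automata* **12**, 615–622.

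Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

Rajaraman, N., Han, Y., Jiao, J. & Ramchandran, K. (2024). Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vansteelandt, S., Goetghebeur, E. & Verstraeten, T. (2000). Regression models for disease prevalence with diagnostic tests on pools of serum samples. *Biometrics* **56**, 1126–1133.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, D., McMahan, C. S., Gallagher, C. M. & Kulasekera, K. B. (2014). Semiparametric group testing regression models. *Biometrika* **101**, 587–598.
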